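# LINESEARCH EXTRAGRADIENT ALGORITHMS FOR INCONSISTENT SPLIT VARIATIONAL INEQUALITIES: SHARP GROWTH AND A POLYHEDRAL CYCLING THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Ceng's inertial linesearch algorithms for the bilevel split pseudomonotone variational inequality when the two variational inequalities and the fixed point problem are each solvable, but need not have a common solution. For nonincreasing anchoring weights $\beta_k$, the iterates are $O(\beta_k^{-1/2})$ in arbitrary Hilbert spaces. For weights of order $k^{-r}$, $0<r\le1$, this growth is attained, with suitable data and starting points, by a linear monotone mapping on a half-space of $\mathbb R^3$. If the search along a segment is replaced by a search along the projection arc, the iterates are bounded for all finite-dimensional problems with polyhedral sets and piecewise affine lower-level mappings, and they converge when such a problem is consistent. The proof extends Meshulam's boundedness theorem from projections to piecewise affine strongly quasi-nonexpansive mappings.

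**Keywords.** Linesearch extragradient method; Split variational inequality; Inconsistent problem; Cycling theorem

## 1. INTRODUCTION

Let $X$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, with metric projection $P_X$. We often use the relations

- (i) $\|P_Xy-x\|^2\le\|y-x\|^2-\|y-P_Xy\|^2$ for $x\in X$, $y\in\mathcal H$;
- (ii) $\|\nu x+(1-\nu)y\|^2=\nu\|x\|^2+(1-\nu)\|y\|^2-\nu(1-\nu)\|x-y\|^2$.

A mapping $B:X\to\mathcal H$ is pseudomonotone if $\langle Bx,y-x\rangle\ge0$ implies $\langle By,y-x\rangle\ge0$. We write $\mathrm{Sol}(X,B)$ for the set of $x\in X$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in X$. A mapping $T$ is quasi-nonexpansive if it has a fixed point and does not increase the distance to any of its fixed points.

Let $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$ be nonempty, closed and convex, and let $A:\mathcal H_1\to\mathcal H_2$ be bounded and linear. The split variational inequality of Censor, Gibali and Reich [6] asks for a point of
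$$\Omega=\{x\in\mathrm{Sol}(C,F):Ax\in\mathrm{Sol}(Q,G)\}.$$
Anh [1] solved a strongly monotone variational inequality over $\Omega$ for pseudomonotone $F$ and $G$. He used the Iusem–Svaiter form [10] of the extragradient method [13], which backtracks along a segment and needs no Lipschitz constant. Ceng [5] added inertia, a viscosity term $f$ and a fixed point constraint. His two algorithms converge to the solution of
$$x^*\in\mathrm{Fix}(T)\cap\Omega,\qquad\langle(\mu\Phi-f)x^*,x-x^*\rangle\ge0\quad\forall x\in\mathrm{Fix}(T)\cap\Omega.\tag{1.1}$$

These results assume that the feasible set is nonempty. This is rarely known in advance, and a small change of $A$ can destroy it. We therefore ask: *if each of the three constraints can be satisfied separately, do the iterates at least remain bounded?*

For projection methods with polyhedral data the answer is yes. The prototype is the perceptron cycling theorem [4, 15], and bounds of this type remain in use for variational inequalities [8]. Meshulam [14] proved that arbitrary products of projections onto finitely many affine subspaces of $\mathbb R^n$ have bounded orbits. Bauschke and Tung [3] extended this to relaxed projections onto polyhedra, also in Hilbert space. Related results concern a single piecewise affine nonexpansive mapping [12] and cyclic projections onto general convex sets [2]; see also the survey [7]. None of these applies to extragradient steps with a linesearch, which need not be nonexpansive or even continuous.

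We obtain three results.

1. The iterates of both algorithms in [5] are $O(\beta_k^{-1/2})$ if the anchoring weights $\beta_k$ are nonincreasing (Theorem 3.1).
2. The analogue of the cycling theorem fails for these algorithms. With suitably scaled data, they diverge from an open set of starting points for a linear monotone mapping on a half-space of $\mathbb R^3$, although each variational inequality has a unique solution. For the usual weights the order above is exact (Theorem 3.2).
3. With a search along the projection arc, as in Khobotov [11], a cycling theorem holds for all finite-dimensional polyhedral, piecewise affine data (Theorem 3.3).

Section 2 collects the tools. Section 3 contains the theorems and the extension of Meshulam's result.

## 2. PRELIMINARIES

Let $B:X\to\mathcal H$ be continuous, $\gamma\in(0,1)$ and $u\in X$.

**Segment step.** Put $v=P_X(u-Bu)$. If $v=u$, the output is $u^+=u$. Otherwise let $t$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $w=u-t(u-v)$ satisfies
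$$\langle Bw,u-v\rangle\ge\tfrac12\|u-v\|^2.\tag{2.1}$$
Such a $t$ exists because $\langle Bu,u-v\rangle\ge\|u-v\|^2$. The output is
$$u^+=P_X(u-\sigma Bw),\qquad\sigma=\frac{\langle Bw,u-w\rangle}{\|Bw\|^2}.$$

**Arc step.** Suppose that $B$ is Lipschitz. Let $t$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $v=P_X(u-tBu)$ satisfies
$$t\|Bu-Bv\|\le\tfrac12\|u-v\|.\tag{2.2}$$
The output is $u^+=P_X(u-tBv)$. As $u$ varies, only finitely many values of $t$ occur.

The following estimate is classical.

**Lemma 2.1.** *Let $B$ be pseudomonotone and $b\in\mathrm{Sol}(X,B)$. Then*
$$\|u^+-b\|^2\le\|u-b\|^2-\tfrac14\|u-u^+\|^2$$
*for the segment step, and for the arc formulas with any $t>0$ satisfying (2.2). In the latter case, also $\|u-v\|\le2\|u-u^+\|$.*

*Proof.* For the segment step, $\langle Bw,w-b\rangle\ge0$ gives $\|u^+-b\|^2\le\|u-b\|^2-\sigma^2\|Bw\|^2$, while $\|u-u^+\|\le\sigma\|Bw\|$.

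For the arc step, (i) and $\langle Bv,v-b\rangle\ge0$ give
$$\|u^+-b\|^2\le\|u-b\|^2-\|u-v\|^2-\|v-u^+\|^2+2\langle u-tBv-v,u^+-v\rangle.$$
Since $\langle u-tBu-v,u^+-v\rangle\le0$, the last term is at most $\|u-v\|\,\|v-u^+\|$. Now use $y^2+z^2-yz\ge(y+z)^2/4$. Finally, nonexpansiveness of $P_X$ and (2.2) give $\|v-u^+\|\le\frac12\|u-v\|$. $\square$

A mapping between Euclidean spaces is *piecewise affine* if its domain is a finite union of closed polyhedra on each of which it is affine. Projections onto polyhedra are piecewise affine, and the class is closed under composition. On a convex domain such mappings are Lipschitz.

**Lemma 2.2** (Hoffman [9]). *For every matrix $N$ there is $H$ such that $\mathrm{dist}(y,\{e:Ne\le0\})\le H\|(Ny)_+\|$ for all $y$.*

Consequently, for finitely many polyhedral cones $K,K_i$ and a linear mapping $A$, there is $H$ with
$$\mathrm{dist}(y,\textstyle\bigcap_i K_i)\le H\max_i\mathrm{dist}(y,K_i),\qquad\mathrm{dist}(y,A^{-1}K)\le H\,\mathrm{dist}(Ay,K).\tag{2.3}$$

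**Lemma 2.3** ([16]). *Let $s_k\ge0$, $\theta_k\in[0,1]$, $\sum\theta_k=\infty$ and $s_{k+1}\le(1-\theta_k)s_k+\theta_k\chi_k$. If $\limsup\chi_k\le\chi$ with $\chi\ge0$, then $\limsup s_k\le\chi$.*

This is the usual statement applied to $(s_k-\chi)_+$.

## 3. MAIN RESULTS

The following conditions are in force throughout.

- (A1) $F:C\to\mathcal H_1$ and $G:Q\to\mathcal H_2$ are continuous and pseudomonotone, and $T:C\to C$ is quasi-nonexpansive. Each of $\mathrm{Sol}(C,F)$, $\mathrm{Sol}(Q,G)$, $\mathrm{Fix}(T)$ is nonempty.
- (A2) $f:C\to\mathcal H_1$ is $\rho$-Lipschitz, and $\Phi:C\to\mathcal H_1$ is $\kappa$-Lipschitz and $\eta$-strongly monotone. Moreover $0<\mu<2\eta/\kappa^2$ and $\theta:=\tau-\rho>0$, where $\tau=1-\sqrt{1-\mu(2\eta-\mu\kappa^2)}$.
- (A3) $\beta_k,\nu_k,\lambda_k\in(0,1)$ and $\varepsilon_k\ge0$ satisfy $\beta_k+\nu_k\le1$, $\beta_k\to0$, $\sum\beta_k=\infty$, $\varepsilon_k/\beta_k\to0$, $\inf\lambda_k>0$ and $0<\inf\nu_k\le\sup\nu_k<1$. Also $0<\underline\delta\le\delta_k<1/(1+\|A\|^2)$.

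Note that $I-\mu\Phi$ is $(1-\tau)$-Lipschitz. Put $E=\sup_k\varepsilon_k/\beta_k$.

**Algorithm 3.1** ([5]). Let $S_G$ and $S_F$ be the segment steps for $(Q,G)$ and $(C,F)$, with factors $\gamma,\ell\in(0,1)$. Choose $x^0,x^1\in C$. For $k\ge1$:

*Step 1.* Put $p^k=x^k+\alpha_k(x^k-x^{k-1})$, where $\alpha_k\ge0$ and $\|p^k-x^k\|\le\varepsilon_k$.

*Step 2.* Put $\bar u^k=P_C\big(p^k-\delta_kA^*(Ap^k-S_GP_QAp^k)\big)$.

*Step 3.* Put $z^k=(1-\lambda_k)\bar u^k+\lambda_kS_F\bar u^k$.

*Step 4.* Use one of the rules
$$x^{k+1}=P_C[\beta_kf(z^k)+\nu_kp^k+((1-\nu_k)I-\beta_k\mu\Phi)Tz^k],\tag{I}$$
$$x^{k+1}=P_C[\beta_kf(x^k)+\nu_kx^k+((1-\nu_k)I-\beta_k\mu\Phi)Tz^k].\tag{II}$$

**Remark 3.1.** Rules (I) and (II) give the two algorithms of [5]. For $a\in\mathrm{Sol}(C,F)$, $b\in\mathrm{Sol}(Q,G)$ and $a'\in\mathrm{Fix}(T)$, put
$$\Delta=\max\{\|Aa-b\|,\|a-a'\|\}.$$
The infimum $\Delta_*$ of these numbers measures the inconsistency of the problem.

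Fix such $a,b,a'$. Dropping the index $k$, we name the four displacements of one iteration:
$$d_1=Ap-S_GP_QAp,\quad d_2=\tilde p-\bar u,\quad d_3=\bar u-S_F\bar u,\quad d_4=z-Tz,$$
where $\tilde p=p-\delta A^*d_1$. Put $\varrho^2=\sum_i\|d_i\|^2$ and $\nu'=\nu/(1-\beta)$, and let $m=\nu'p+(1-\nu')Tz$. Then
$$p-Tz=\delta A^*d_1+d_2+\lambda d_3+d_4,\qquad x^{k+1}=P_C[(1-\beta)m+\beta g].\tag{3.1}$$
Here $g=(I-\mu\Phi)Tz+f(z)$ for (I), and $g=(I-\mu\Phi)Tz+f(x)+\nu(x-p)/\beta$ for (II).

**Lemma 3.1.** *There is $c>0$, depending only on $\underline\delta$, $\inf\lambda_k$, $\inf\nu_k$ and $\sup\nu_k$, such that for all large $k$,*
$$\|m-a\|^2\le\|p-a\|^2-c\varrho^2+4\Delta^2/c,\tag{3.2}$$
$$\|g-a-(f-\mu\Phi)a\|\le(1-\theta)\|p-a\|+5\Delta+2\varepsilon_k/\beta_k.\tag{3.3}$$
*The same holds if $S_F$ and $S_G$ are arc steps.*

*Proof.* By (i), Lemma 2.1 and $y^2+z^2/4\ge(y+z)^2/5$,
$$\|Ap-d_1-b\|^2\le\|Ap-b\|^2-\tfrac15\|d_1\|^2.$$
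Thus $\langle d_1,Ap-Aa\rangle\ge\frac35\|d_1\|^2-\Delta\|d_1\|$. Since $\delta\|A\|^2\le1$,
$$\|\tilde p-a\|^2\le\|p-a\|^2-\tfrac\delta5\|d_1\|^2+2\delta\Delta\|d_1\|.$$
Applying (i) and Lemma 2.1 again, we get
$$\|z-a\|^2\le\|p-a\|^2-\tfrac\delta5\|d_1\|^2-\|d_2\|^2-\tfrac\lambda4\|d_3\|^2+2\Delta\delta\|d_1\|.\tag{3.4}$$
Expanding $\|Tz-a'\|^2\le\|z-a'\|^2$ about $a$ gives $\|Tz-a\|^2\le\|z-a\|^2+2\Delta\|d_4\|$. Hence, by (ii),
$$\|m-a\|^2\le\|p-a\|^2+4\Delta\varrho-(1-\nu')\Big[\tfrac\delta5\|d_1\|^2+\|d_2\|^2+\tfrac\lambda4\|d_3\|^2+\nu'\|p-Tz\|^2\Big].$$
By (3.1), $\|d_4\|\le\|p-Tz\|+\|d_1\|+\|d_2\|+\|d_3\|$. Also $1-\nu'\ge\frac12(1-\sup\nu_k)$ for large $k$. The subtracted term is therefore at least $2c\varrho^2$ for a suitable $c$, and (3.2) follows from $4\Delta\varrho\le c\varrho^2+4\Delta^2/c$.

From (3.4), $\|z-a\|\le\|p-a\|+3\Delta$, and so $\|Tz-a\|\le\|p-a\|+5\Delta$. The Lipschitz constants of $I-\mu\Phi$ and $f$ now give (3.3). $\square$

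**Theorem 3.1.** *Every sequence generated by Algorithm 3.1 satisfies $\|x^k\|=O(\sqrt k)$. If $\{\beta_k\}$ is nonincreasing, then*
$$\limsup_{k\to\infty}\sqrt{\beta_k}\,\|x^k\|\le\sqrt{8/(c\theta)}\;\Delta_*,$$
*where $c$ is the constant of Lemma 3.1.*

*Proof.* By (3.3), $\|g-a\|\le(1-\theta)\|p-a\|+M_0$ for some constant $M_0$. Hence $\|g-a\|^2\le(1-\theta)\|p-a\|^2+M_0^2/\theta$. Moreover,
$$\|p-a\|^2\le(1+\theta\beta/2)\|x^k-a\|^2+\big(1+2/(\theta\beta)\big)E^2\beta^2.$$
Together with (3.1), (3.2) and convexity, this gives a constant $M_1$ such that, for large $k$,
$$\|x^{k+1}-a\|^2\le(1-\theta\beta_k/2)\|x^k-a\|^2+M_1\beta_k+4\Delta^2/c.$$
The first claim follows. For the second, multiply by $\beta_{k+1}\le\beta_k$ and apply Lemma 2.3 to $s_k=\beta_k\|x^k-a\|^2$. Then take the infimum over $a,b,a'$. $\square$

We next show that this growth occurs for linear data. Take $\mathcal H_1=\mathbb R^3$, $\mathcal H_2=\mathbb R$, $\Delta>0$, $L>0$ and
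$$\begin{gathered}C=\{x:x_2\ge-\Delta\},\qquad Fx=(-x_2,\;x_1,\;Lx_3),\qquad Ax=x_2,\\ Q=\{\Delta\},\qquad G=0,\qquad T=\Phi=I,\qquad f=0.\end{gathered}\tag{3.5}$$
Then $F$ is monotone, $\mathrm{Sol}(C,F)=\{0\}$, $\mathrm{Sol}(Q,G)=\{\Delta\}$ and $\Delta_*=\Delta$.

**Theorem 3.2.** *Let $\ell\in(0,1)$, let the parameters satisfy (A3) with $\|A\|=1$, and let $\{\beta_k\}$ be nonincreasing. There are $L,\beta_*>0$, depending only on $\ell$, $\underline\delta$, $\inf\lambda_k$ and $\sup\nu_k$, with the following property.*

*Suppose that $0<\mu\le1$, $\mu\beta_1\le\beta_*$ and $\Delta\ge E/\mu$. For the data (3.5), there is a nonempty open set of points $x^1$ from which Algorithm 3.1 satisfies $\|x^k\|\to\infty$, for every $x^0\in C$ and every admissible choice of $\alpha_k$. If also $\sup_k(1/\beta_{k+1}-1/\beta_k)<\infty$, then*
$$0<\liminf_{k\to\infty}\sqrt{\beta_k}\,\|x^k\|\le\limsup_{k\to\infty}\sqrt{\beta_k}\,\|x^k\|<\infty.$$

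Without inertia we may take $E=0$, so the inconsistency $\Delta$ can be arbitrarily small.

*Proof.* Write $\hat\beta_k=\mu\beta_k$. The segment step for a linear mapping commutes with dilations. Dividing all points by $\Delta$, we may assume that $\Delta=1$ and $\|p^k-x^k\|\le\hat\beta_k$.

Put $\omega=\frac12(1-\sup\nu_k)$ and require $\beta_*\le\omega$. Then $\omega_k:=1-\nu_k-\hat\beta_k\ge\omega$. The constants implied by $O(\cdot)$ and $\asymp$ below depend only on the four quantities in the statement, and not on $L$. We first choose $L\ge130/\ell$ large, then $R\ge4L^2/\ell$ large, and finally $\beta_*$ small.

Put $q(x)=x_1/(Lx_3)^2$ and
$$\mathcal R_k=\Big\{x:\;R\le x_1\le\hat\beta_k^{-1/2},\;\;|x_2-1|\le\tfrac14,\;\;x_3>0,\;\;\tfrac1{24}\le q(x)\le\tfrac4\ell\Big\}.$$
We show that $x=x^k\in\mathcal R_k$ implies $x^{k+1}\in\mathcal R_{k+1}$. On $\mathcal R_k$ we have $x_3\ge1$ and $\hat\beta_k\le x_1^{-2}$.

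**Step 1.** Write the iteration explicitly.

Let $\mathbf e_2=(0,1,0)$. We have $\bar u=p+\delta_k(1-p_2)\mathbf e_2$. Writing $\bar u=(r,h,s)$, we get
$$r=x_1\big(1+O(x_1^{-2})\big),\qquad\tfrac12\le h\le\tfrac32,\qquad s=x_3\big(1+O(x_1^{-2})\big).$$
Let $y=S_F\bar u$. Under either rule, $x^{k+1}=P_Cx^+$, where
$$x^+=(1-\hat\beta_k)x+\omega_k\delta_k(1-x_2)\mathbf e_2+\omega_k\lambda_k(y-\bar u)+e,\qquad\|e\|\le\hat\beta_k.\tag{3.6}$$

**Step 2.** Determine the accepted step.

The trial point is $v=(r+h,-1,(1-L)s)$, so $\bar u-v=(-h,h+1,Ls)$. For $w=\bar u-t(\bar u-v)$,
$$Fw=\big(t(h+1)-h,\;r+th,\;(1-tL)Ls\big),$$
$$\langle Fw,\bar u-v\rangle=h^2+(h+1)r+(1-tL)(Ls)^2.\tag{3.7}$$
Thus (2.1) is equivalent to
$$tL\le\tfrac12+\psi,\qquad\psi=\frac{(h+1)r-h-\frac12}{(Ls)^2}.$$
For large $R$ we have $q\le\psi\le3q$, where $q=q(x)$. In particular $t=1$ is rejected, and the accepted value satisfies
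$$\ell(\tfrac12+\psi)<tL\le\tfrac12+\psi\le13/\ell.$$
Consequently $t\asymp1/L$ and $t\le1/10$. Moreover,
$$tL\ge2\ \text{ if }q\ge2/\ell,\qquad tL\le\tfrac34\ \text{ if }q\le\tfrac1{12}.\tag{3.8}$$

Since $(Ls)^2\asymp x_1$, (2.1) and (3.7) give $\langle Fw,\bar u-v\rangle\asymp x_1$. Also $\|Fw\|\asymp x_1$. Hence $\sigma\asymp1/(Lx_1)$. The second coordinate of $\sigma Fw$ is $O(1/L)$, so $y=\bar u-\sigma Fw$ for large $L$. As $h-t(h+1)\ge1/4$, we obtain
$$y_1-r\asymp\frac1{Lx_1},\qquad y_2-h=O(1/L),\qquad y_3-s=\sigma L(tL-1)s.\tag{3.9}$$

**Step 3.** Show that $x^{k+1}\in\mathcal R_{k+1}$.

By (3.6) and (3.9),
$$|1-x_2^+|\le\tfrac14(1-\omega\underline\delta)+O(1/L)+O(x_1^{-2})\le\tfrac14$$
for large $L$ and $R$. Hence $x^{k+1}=x^+$. Next,
$$\frac{x_1^+}{x_1}=1+O(x_1^{-2}),\qquad\frac{x_3^+}{x_3}=1+\omega_k\lambda_k\sigma L(tL-1)+O(x_1^{-2}).$$
Since $\sigma L\asymp1/x_1$, it follows that $x_3^+>0$ and
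$$\log\frac{q(x^+)}{q(x)}=-2\omega_k\lambda_k\sigma L(tL-1)+O(x_1^{-2}).$$
For large $R$, this has absolute value at most $\log2$. By (3.8), it is negative if $q\ge2/\ell$ and positive if $q\le1/12$. Therefore $q(x^+)\in[1/24,4/\ell]$.

Finally, there are $c_1,c_2>0$, independent of $L$, with
$$(1-2\hat\beta_k)x_1+\frac{c_1}{Lx_1}\le x_1^+\le(1-\hat\beta_k/2)x_1+\frac{c_2}{Lx_1}.$$
Squaring, we get for large $L$
$$(1-4\hat\beta_k)x_1^2+c_1/L\le(x_1^+)^2\le(1-\hat\beta_k/2)x_1^2+\tfrac12.\tag{3.10}$$
Choose $\beta_*\le\min\{c_1/(4LR^2),\,1/(2R^2)\}$. Then (3.10) gives $R^2\le(x_1^+)^2\le1/\hat\beta_k\le1/\hat\beta_{k+1}$. This proves the invariance. The choice of $\beta_*$ also ensures that $\mathcal R_1$ has interior points.

**Step 4.** Estimate the growth.

Let $x^1\in\mathcal R_1$ and $X_k=(x_1^k)^2$. By (3.10),
$$X_{k+1}\ge(1-4\mu\beta_k)X_k+c_1/L.$$
Since $\beta_k\to0$, this forces $X_k\to\infty$. Suppose that $1/\beta_{k+1}-1/\beta_k\le M$ for all $k$. Induction then gives $X_k\ge c_3/\beta_k$, where $c_3=\min\{\beta_1X_1,\,c_1/(L(M+4\mu))\}$. The upper bound is Theorem 3.1. $\square$

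**Remark 3.2.** The divergence is produced by the backtracking itself. The coordinate $x_3$ is damped after short accepted steps and amplified after long ones, so it stays of order $\sqrt{x_1}$. At that size the trial $t=1$ is always rejected. The accepted point $w$ then remains near the plane $x_2=\Delta$, where $-F$ has a positive first coordinate.

We now change the linesearch and nothing else.

**Algorithm 3.2.** Perform Steps 1–4 of Algorithm 3.1, with $S_G$ and $S_F$ replaced by the arc steps for $(Q,G)$ and $(C,F)$.

Its analysis rests on a convex Lyapunov function. The hierarchy of subspaces below is suggested by the inductions on dimension in [4, 14].

**Lemma 3.2.** *Let $\mathcal K$ be a finite family of polyhedral cones in $\mathbb R^n$, and let $H\ge1$. There are a constant $c_*$ and a convex 1-Lipschitz function $V$, with*
$$\|x\|\le V(x)\le(\|x\|^2+c_*)^{1/2},$$
*such that $V(x-d)\le V(x)$ whenever the following hold for some $\varrho\ge0$ and $K\in\mathcal K$:*

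*(a) $\|d\|\le H\varrho$ and $\|x-d\|^2\le\|x\|^2-\varrho^2/H+H$;*

*(b) $\mathrm{dist}(x,K)\le H(1+\varrho)$ and $\langle d,e\rangle\ge0$ for all $e\in K$.*

*Proof.* Choose a nonempty finite set $\mathcal N$ of unit vectors such that each $K\in\mathcal K$ is defined by inequalities $\langle\mathbf n,\cdot\rangle\ge0$ with $\mathbf n\in\mathcal N$. Let $\mathcal W$ consist of $\mathbb R^n$ and all intersections of the hyperplanes $\mathbf n^\perp$. Let $\alpha>0$ be the smallest nonzero value of $\|P_W\mathbf n\|$, for $W\in\mathcal W$ and $\mathbf n\in\mathcal N$. Define $0=c_0<c_1<\dots<c_n=c_*$ by
$$\alpha\sqrt{c_{j+1}-c_j}=4H^2(1+\sqrt{c_j}),$$
and put
$$V(x)=\max_{W\in\mathcal W}\big(\|P_Wx\|^2+c_{\operatorname{codim}W}\big)^{1/2}.$$
This function is convex and 1-Lipschitz, and it has the stated bounds.

Let $y=x-d$. Choose $W$ attaining the maximum in $V(y)$, and put $j=\operatorname{codim}W$ and $e=P_Wy$. Comparing $W$ with $\mathbb R^n$ gives $\|y-e\|^2\le c_j$.

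*Case 1:* $\varrho^2\ge H(H+c_j)$. By (a), $V(y)^2\le\|y\|^2+c_j\le\|x\|^2\le V(x)^2$.

*Case 2:* $\varrho^2<H(H+c_j)$. Then $\varrho\le H(1+\sqrt{c_j})$, and
$$\mathrm{dist}(e,K)\le\sqrt{c_j}+H\varrho+H(1+\varrho)\le3H^2(1+\sqrt{c_j}).$$
We claim that $e\in K$. Let $\mathbf n$ be one of the vectors defining $K$. If $P_W\mathbf n=0$, then $\langle\mathbf n,e\rangle=0$. Otherwise, comparing $W$ with $W\cap\mathbf n^\perp$ gives
$$\frac{\langle\mathbf n,e\rangle^2}{\|P_W\mathbf n\|^2}\ge c_{j+1}-c_j.$$
Thus $|\langle\mathbf n,e\rangle|>\mathrm{dist}(e,K)$. Since $\langle\mathbf n,e\rangle\ge-\mathrm{dist}(e,K)$, we have $\langle\mathbf n,e\rangle>0$, which proves the claim.

Now (b) yields
$$\|P_Wx\|^2=\|e\|^2+2\langle d,e\rangle+\|P_Wd\|^2\ge\|e\|^2,$$
and so $V(x)\ge V(y)$. $\square$

**Lemma 3.3.** *Let $X$ be a polyhedron in a Euclidean space, and let $U$ be one of the following:*

*(a) a piecewise affine mapping on $X$ with $\|Uy-b\|\le\|y-b\|$ for some point $b$ and all $y\in X$;*

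*(b) the composition $S\circ P_X$, where $S$ is the arc step of a piecewise affine pseudomonotone mapping $B$ with $\mathrm{Sol}(X,B)\ne\emptyset$.*

*Then there are $H$ and finitely many polyhedral cones such that, for each $y$ in the domain of $U$, one of these cones $K$ satisfies*
$$\mathrm{dist}(y,K)\le H(1+\|y-Uy\|),\qquad\langle y-Uy,e\rangle\ge0\quad\forall e\in K.$$

*Proof.* Let $\Xi$ be affine on a polyhedron $P=\{y:Ny\le n_0\}$, with linear part $\Xi_0$. Put $K=\{e:Ne\le0,\ \Xi_0e=0\}$. By Lemma 2.2,
$$\mathrm{dist}(y,K)\le H(1+\|\Xi(y)\|)\quad\forall y\in P.\tag{3.11}$$
Moreover, $y+re\in P$ and $\Xi(y+re)=\Xi(y)$ for $y\in P$, $e\in K$ and $r\ge0$.

In case (a), apply this to $\Xi=I-U$ on each piece. With $d=y-Uy$, we get
$$\|y+re-d-b\|\le\|y+re-b\|\quad\forall r\ge0.\tag{3.12}$$
Squaring and letting $r\to\infty$ gives $\langle d,e\rangle\ge0$.

In case (b), fix $b\in\mathrm{Sol}(X,B)$ and one of the finitely many possible values of $t$. Put
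$$u=P_Xy,\qquad v=P_X(u-tBu),\qquad u^+=P_X(u-tBv),$$
$$\Xi(y)=(y-u,\;u-v,\;u-u^+,\;Bu-Bv).$$
The mapping $\Xi$ is piecewise affine, and we use the cones of its pieces.

Suppose that $t$ is the accepted value at $y$, and put $d=y-u^+$. Both $\|y-u\|$ and $\|u-u^+\|$ are at most $\|d\|$. By Lemma 2.1, $\|u-v\|\le2\|d\|$. Since $B$ is Lipschitz, $\|\Xi(y)\|=O(\|d\|)$, and (3.11) gives the distance bound.

Both $d$ and the test (2.2) depend only on $\Xi(y)$. Hence (2.2) holds with the same $t$ along the whole ray $y+re$, and the displacement there is still $d$. By (i) and Lemma 2.1, (3.12) holds again, so $\langle d,e\rangle\ge0$. $\square$

**Theorem 3.3.** *Let $\mathcal H_1,\mathcal H_2$ be finite-dimensional, let $C,Q$ be polyhedra, and let $F,G,T$ be piecewise affine. Then every sequence generated by Algorithm 3.2 is bounded. If $\mathrm{Fix}(T)\cap\Omega\ne\emptyset$, it converges to the solution of (1.1).*

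*Proof.* **Step 1.** Construct a Lyapunov function.

Apply Lemma 3.3 to $S_GP_Q$, $P_C$, $S_FP_C$ and $T$ at the points $Ap$, $\tilde p$, $\bar u$ and $z$, respectively. This gives cones $K_1,\dots,K_4$ from a fixed finite family. Put
$$K=A^{-1}K_1\cap K_2\cap K_3\cap K_4.$$
The points $\tilde p,\bar u,z$ lie within $3\varrho$ of $p$. By (2.3), there is $H$, independent of $k$, such that $\mathrm{dist}(p-a,K)\le H(1+\varrho)$.

Each of $A^*d_1,d_2,d_3,d_4$ has nonnegative inner product with every $e\in K$. By (3.1), so does $p-m=(1-\nu')(p-Tz)$, and $\|p-m\|\le4\varrho$. In view of (3.2), after enlarging $H$, the move from $p-a$ to $m-a$ satisfies the hypotheses of Lemma 3.2 for all large $k$.

By (i) and Lemma 3.3(a), the same is true of every move from $y-a$ to $P_Cy-a$, with $\varrho=\|y-P_Cy\|$. Lemma 3.2 therefore provides one function $V$ such that
$$V(m-a)\le V(p-a)\quad\text{for large }k,\qquad V(P_Cy-a)\le V(y-a)\quad\forall y.$$

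**Step 2.** Show that $\{x^k\}$ is bounded.

By (3.1), (3.3) and the properties of $V$, there are constants $M_2,M_3$ such that, for large $k$,
$$\begin{aligned}V(x^{k+1}-a)&\le(1-\beta_k)V(p-a)+\beta_k\big(\|g-a\|+\sqrt{c_*}\big)\\&\le(1-\theta\beta_k)V(p-a)+M_2\beta_k\\&\le(1-\theta\beta_k)V(x^k-a)+M_3\beta_k.\end{aligned}$$
Hence $V(x^{k+1}-a)\le\max\{V(x^k-a),M_3/\theta\}$, which proves boundedness.

**Step 3.** Show convergence in the consistent case.

This part follows the standard viscosity argument. The set $\mathrm{Fix}(T)\cap\Omega$ is closed and convex, and $I-\mu\Phi+f$ is a contraction. Thus (1.1) has a unique solution $x^*$. Take $a=a'=x^*$ and $b=Ax^*$, so that $\Delta=0$, and put $\xi=(f-\mu\Phi)x^*$.

Let $y^k=(1-\beta_k)m+\beta_kg$. By boundedness, $\|y^k-x^k\|=O(\varrho_k+\beta_k)$. Also,
$$\|x^{k+1}-x^*\|^2\le\|y^k-x^*-\beta_k\xi\|^2+2\beta_k\langle\xi,y^k-x^*\rangle.$$
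Using (3.2), (3.3) and $\varepsilon_k=o(\beta_k)$, we obtain a constant $M_4$ such that, for large $k$,
$$\|x^{k+1}-x^*\|^2\le(1-\theta\beta_k)\|x^k-x^*\|^2+\beta_k\chi_k,$$
$$\chi_k=2\langle\xi,x^k-x^*\rangle+M_4\varrho_k-\frac{c\varrho_k^2}{2\beta_k}+o(1).$$

Suppose that $\chi_k\ge\epsilon>0$ along a subsequence. Then $\varrho_k\to0$ along it. Passing to a further subsequence, we may assume that $x^k\to\bar x$ and that the two accepted stepsizes $t,t'$ are constant. Since all $d_i\to0$, the last assertion of Lemma 2.1 gives
$$A\bar x=P_Q(A\bar x-tGA\bar x),\qquad\bar x=P_C(\bar x-t'F\bar x).$$
Also $\bar x=T\bar x$, so $\bar x\in\mathrm{Fix}(T)\cap\Omega$. By (1.1), $\epsilon\le2\langle\xi,\bar x-x^*\rangle\le0$, a contradiction. Hence $\limsup\chi_k\le0$, and Lemma 2.3 gives $x^k\to x^*$. $\square$

In particular, Algorithm 3.2 is bounded for the data (3.5). The same lemmas give a cycling theorem for products in arbitrary order.

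**Corollary 3.1.** *Let $U_1,\dots,U_r:\mathbb R^n\to\mathbb R^n$ be piecewise affine. Suppose that there are $c>0$ and points $b_1,\dots,b_r$, not necessarily equal, with*
$$\|U_iy-b_i\|^2\le\|y-b_i\|^2-c\|y-U_iy\|^2\quad\forall y\in\mathbb R^n.$$
*Then there is $c_*$ such that every sequence*
$$x^{k+1}=x^k+\lambda_k(U_{i_k}x^k-x^k),\qquad i_k\in\{1,\dots,r\},\quad\lambda_k\in[0,1],$$
*satisfies $\|x^k\|^2\le\|x^0\|^2+c_*$ for all $k$.*

*Proof.* With $\varrho=\|y-U_iy\|$, the hypothesis gives
$$\|U_iy\|^2\le\|y\|^2-c\varrho^2+2\|b_i\|\varrho\le\|y\|^2-\tfrac c2\varrho^2+\tfrac2c\|b_i\|^2.$$
Lemmas 3.3(a) and 3.2 yield a convex function $V$ with $V\circ U_i\le V$ for all $i$. Hence $V(x^k)$ is nonincreasing, and the bounds on $V$ finish the proof. $\square$

**Remark 3.3.** (i) Taking $U_i=I+\bar\lambda(P_{X_i}-I)$, with polyhedra $X_i$ and $0<\bar\lambda<2$, recovers Meshulam's theorem [14] and the Euclidean case of [3]. Corollary 3.1 also covers mappings that are not nonexpansive. The perceptron step $x\mapsto x+v$, where $v$ belongs to a finite set and $\langle x,v\rangle\le0$, satisfies Lemma 3.2 directly, with $\varrho=1$ and $K=\{e:\langle e,v\rangle\le0\}$.

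(ii) For inconsistent problems, Theorem 3.3 asserts boundedness only, not convergence. We also do not know whether dimension three is the smallest in which Algorithm 3.1 can be unbounded for affine data on polyhedra.
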